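# Which spin chains have finite quantum statistical complexity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spin chain with long-range couplings can have infinite classical statistical complexity at every temperature. We ask when a quantum model can generate such a chain with finite memory entropy. We give an exact answer for ferromagnetic Ising chains with summable, translation-invariant pair couplings $J_r$, in a nonzero field or above the critical temperature. The quantum statistical complexity is finite if and only if the singular values $s_k$ of the Hankel matrix $(J_{i+j-1})$ satisfy $\sum_k s_k^2\log(2+1/s_k)<\infty$. This condition holds whenever the couplings decrease with distance, and it fails for an explicit chain with finite excess entropy. For the zero-field Dyson chain, $J_r=r^{-\alpha}$ with $1<\alpha<2$, the quantum statistical complexity is infinite at the critical point. As that point is approached from above, it grows as the logarithm of the susceptibility, up to constant factors.

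---

The statistical complexity $C_\mu$ of a stochastic process is the least memory entropy with which a classical predictive model can continue the process from its past [1,2]. Quantum models can need less [3], and their minimum is the quantum statistical complexity $C_q$. Suen, Thompson, Garner, Vedral and Gu computed $C_q$ for the nearest-neighbour Ising chain [4]. They found that it peaks at a finite temperature, while $C_\mu$ keeps rising.

That chain has two causal states and no phase transition, so neither complexity exceeds one bit. Longer-range couplings raise a more basic question: does *any* quantum model have finite memory entropy? They also permit a phase transition, and one can ask whether $C_q$ notices it.

Earlier work bears mainly on upper bounds. Aghamohammadi, Mahoney and Crutchfield evaluated one quantum model for finite-range truncations of the Dyson chain, and found an advantage that grows with the range [5]. Bounded quantum memory with unbounded classical memory is known for some continuous systems [6]. Lower bounds are harder. The optimality proof of Ref. [4] needs two causal states, and with more states the standard model can be beaten [7,8]. The usual bound on all models is the excess entropy, and we shall see that it does not decide finiteness.

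Here we characterize the ferromagnetic Ising chains with finite $C_q$, in a nonzero field or above the critical temperature. The answer depends on the couplings alone. Its proof uses a new constraint on all quantum models, which charges them for carrying many weak correlations. We then show that $C_q$ diverges logarithmically in the susceptibility as the Dyson chain is cooled to its critical point.

**Framework.** Let $P$ be a stationary law for spins $x_k=\pm1$, $k\in\mathbb Z$. We index the past $X$ and the future $Y$ outwards from the present:
$$X_i=x_{1-i},\qquad Y_j=x_j,\qquad i,j\ge1.$$
Angle brackets denote expectations, and logarithms are natural. Two pasts belong to the same *causal state* if they give the same conditional law of $Y$. The entropy of the causal state is $C_\mu$.

**Definition 1 (Quantum statistical complexity).** Following Ref. [4], a quantum model assigns to almost every past a pure memory state, here measurably and in a separable Hilbert space. A fixed quantum instrument emits the next spin with the correct conditional probability, and leaves the memory in the state assigned to the extended past. The cost of the model is $H(\rho)=-\operatorname{Tr}\rho\log\rho$, where $\rho$ is the average memory state. The infimum of the costs is $C_q$, with $C_q=\infty$ if no model has finite cost.

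Our lower bounds also hold if mixed memory states are allowed. Holevo's bound gives $\mathbf E\le C_q$, where $\mathbf E=I(X;Y)$ is the *excess entropy*.

Our upper bounds use the standard *square-root model* [3,9,10]. Suppose that $P$ has a density $\Psi(X,Y)^2$, with $\Psi\ge0$, with respect to the product of its marginals $P_X\otimes P_Y$. Encode $X$ as $\psi_X=\Psi(X,\cdot)\in L^2(P_Y)$, and set
$$(A_z\psi)(y)=\sqrt{P(x_1=z\mid x_2x_3\ldots=y)}\;\psi(zy),\qquad z=\pm1.$$
Stationarity gives $\sum_zA_z^\dagger A_z=I$ and $A_z\psi_X=\sqrt{P(z|X)}\,\psi_{Xz}$, where $Xz$ is the extended past. Hence this is a model, and
$$\mathbf E\le C_q\le H(\Psi).\tag{1}$$
Here $H(\Psi)$ is the entanglement entropy of $\Psi$. It is unchanged if the density is taken with respect to an equivalent product measure.

**Spin chains.** We consider the Hamiltonian
$$\mathcal H=-\sum_{k<l}J_{l-k}x_kx_l-B\sum_kx_k,\qquad J_r\ge0,\quad\sum_rJ_r<\infty,\tag{2}$$
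at temperature $0<T<\infty$, with $k_B=1$. Let $T_c\ge0$ be the temperature below which there is spontaneous magnetization.

**Definition 2 (Regular points).** A point $(T,B)$ is *regular* if $B\ne0$ or $T>T_c$.

At a regular point there is a unique Gibbs measure $P$ [11]. In zero field we write $G_r=\langle x_0x_r\rangle$. The susceptibility $\chi=\sum_{r\in\mathbb Z}G_r$ is finite for $T>T_c$. If $T_c>0$, it diverges as $T\downarrow T_c$ [12].

The past is coupled to the future through the compact Hankel matrix
$$\mathsf J_{ij}=J_{i+j-1}.$$
Let $s_1\ge s_2\ge\cdots$ be its nonzero singular values, and put $\Gamma=\mathsf J/T$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. Thus $\|\mathsf J\|_F^2=\sum_ks_k^2=\sum_rrJ_r^2$.

**A criterion for finite quantum memory.** Call a random sequence $U$ *$\kappa$-sub-Gaussian* if $\log\langle e^{u\cdot U}\rangle\le\kappa|u|^2/2$ for every finitely supported real $u$. We need two lemmas. The first describes the chain as two independent halves joined by a bilinear interaction.

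**Lemma 1 (Cutting the chain).** *At a regular point of (2), the following hold.*

*(i) The centred spins are sub-Gaussian under $P$.*

*(ii) $\mathbf E<\infty$ if and only if $\sum_ks_k^2<\infty$.*

*(iii) In that case there are a product law $\nu=\nu_0\otimes\nu_0$ for $(X,Y)$ and a sequence $\theta$ such that*
$$dP=Z^{-1}e^{Q_\Gamma}\,d\nu,\qquad Q_R=(X-\theta)^{\mathsf T}R\,(Y-\theta).\tag{3}$$
*Under $\nu_0$, the sequence $X-\theta$ is sub-Gaussian, and its covariance is at least a positive multiple of the identity. If $B=0$, then $\theta=0$.*

For Hilbert–Schmidt $R$, the form $Q_R$ is defined as the $L^2(\nu)$ limit of its finite truncations. Part (ii) parallels the classical criterion for Gaussian processes [13]. Densities like (3) have been constructed for Dyson chains in work on transfer operators [14].

The second lemma applies beyond spin chains. Write $\bar X,\bar Y$ for the past and future centred under $P$, and put $\bar Q_R=\bar X^{\mathsf T}R\bar Y$.

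**Lemma 2 (Weak correlation constraint).** *Suppose that $\bar X$ and $\bar Y$ are sub-Gaussian, and that some quantum model has $H(\rho)<\infty$. Then there are a constant $K$ and a summable sequence $\epsilon_m>0$ such that*
$$\langle\bar Q_R\rangle_P\le K\sqrt{\epsilon_m}\left(\|\bar Q_R\|_{L^2(P)}+\|R\|_F\right)+K2^{-m/2}$$
*for every integer $m\ge1$ and every finitely supported $R$ with $\|R\|\le2^{-m}$.*

A matrix of small operator norm tests for correlation spread thinly over many modes. The few large eigenvalues of $\rho$ cannot supply such correlation. It must come from the small eigenvalues, which are costly in entropy.

**Central Result.** *At every regular point of the ferromagnetic chain (2),*
$$C_q<\infty\quad\Longleftrightarrow\quad\sum_ks_k^2\log\left(2+\frac1{s_k}\right)<\infty.\tag{4}$$
*When this condition holds, the square-root model has finite cost.*

The proofs are in the technical appendix. For sufficiency, we expand $e^{Q_\Gamma/2}$ in powers and approximate each power at a different rank. For necessity, we apply Lemma 2 to the part of $\Gamma$ with singular values at most $2^{-m}$, and sum over $m$.

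Two consequences show what the criterion measures.

**Corollary.** *At every regular point of (2):*

*(a) If $J_r$ is nonincreasing, then $C_q<\infty$.*

*(b) If $J_{2^n}=2^{-n/2}/n$ for $n\ge1$, and all other couplings vanish, then $\mathbf E<\infty$ and $C_q=\infty$.*

In (a), no decay is needed beyond summability. In (b), the past and future share finitely many bits, yet every quantum model must store infinitely many, however high the temperature. The decay of $C_q$ at high temperature found in Ref. [4] therefore does not extend to all Ising chains.

**Divergence at a phase transition.** The Dyson chain has $J_r=r^{-\alpha}$. We take $1<\alpha<2$, so that $T_c>0$ [15] and the Gibbs measure is still unique at $T_c$ [16]. Distinct pasts give distinct futures, so $C_\mu=\infty$ at every temperature (see the appendix). By the corollary, $C_q$ is finite at every regular point. To follow it towards $T_c$, we need a bound that does not involve the sub-Gaussian constant.

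**Lemma 3 (Rounding bound).** *Let $dP=Z^{-1}e^Qd\nu$, where $\nu$ is a product law. Suppose that $Q=\sum_kt_ka_k(X)b_k(Y)$ almost surely, with $t_k>0$, $\langle a_k^2\rangle_P\le1$ and $\langle b_k^2\rangle_P\le1$. Then*
$$H(\Psi)\le\sum_k\left(12\,t_k^{1/4}+\tfrac12t_k^{1/2}\right).$$

For the Dyson chain, this bounds the cost of each dyadic length scale by a constant. The costs decay geometrically beyond the length $\chi^{1/(\alpha-1)}$. A matching lower bound gives the following.

**Theorem (Critical divergence).** *Let $J_r=r^{-\alpha}$ with $1<\alpha<2$, and let $B=0$. There are constants $c,K>0$, depending only on $\alpha$, such that*
$$c\log\chi(T)\le\mathbf E\le C_q\le K\log\chi(T)\tag{5}$$
*for all $T>T_c$ sufficiently close to $T_c$. At $T=T_c$, we have $\mathbf E=C_q=\infty$.*

The upper bound is met by the square-root model, which is therefore optimal up to a constant factor as $T\downarrow T_c$.

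**Discussion.** For the nearest-neighbour chain, classical and quantum complexity disagree about which temperatures are hardest to model. For the Dyson chain the disagreement is sharper. The classical measure is infinite throughout, while the quantum measure is finite at every regular point and infinite at the critical point. Equation (5) resembles the logarithmic growth of entanglement near one-dimensional quantum critical points [17]. Here the transition is thermal, and the quantity is minimized over all models.

These results concern memory entropy, and give no bound on memory dimension. They do not cover zero field below $T_c$, couplings of mixed sign, or the critical point at $\alpha=2$. We also leave open whether $C_q/\log\chi$ has a limit as $T\downarrow T_c$.

## TECHNICAL APPENDIX

Constants $c,K>0$ may change from line to line. We use the Griffiths, FKG and GHS inequalities [11], and the variational inequality
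$$D(\pi\|\nu)\ge\langle f\rangle_\pi-\log\langle e^f\rangle_\nu.\tag{6}$$

**Bilinear forms.** The following estimates are standard; compare Ref. [18]. Let $U,V$ be independent and $\kappa$-sub-Gaussian, let $R$ be finitely supported, and let $g$ be a standard Gaussian vector. If $\kappa\|R\|\le1/2$, then
$$\langle e^{U^{\mathsf T}RV}\rangle\le\langle e^{\kappa|RV|^2/2}\rangle=\langle e^{\sqrt\kappa\,g^{\mathsf T}RV}\rangle\le\langle e^{\kappa^2|R^{\mathsf T}g|^2/2}\rangle\le e^{\kappa^2\|R\|_F^2}.\tag{7}$$
For general $R$ and $p\ge1$, apply (7) to $\pm\lambda R$, where $\lambda=\min\{1/(2\kappa\|R\|),\sqrt p/(\kappa\|R\|_F)\}$. Since $|z|^p\le(p/e)^pe^{|z|}$, we obtain
$$\|U^{\mathsf T}RV\|_{L^p}\le2\kappa\left(\sqrt p\,\|R\|_F+2p\|R\|\right).\tag{8}$$
Both bounds extend to Hilbert–Schmidt $R$ by truncation.

Suppose also that $|U_i|,|V_j|\le2$. Let $\mathcal R$ be relatively compact in Hilbert–Schmidt norm. Then, for every $\lambda>0$,
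$$\sup_{R\in\mathcal R}\langle e^{\lambda|U^{\mathsf T}RV|}\rangle\le K(\kappa,\lambda,\mathcal R).\tag{9}$$
To see this, choose $l$ so that the part of each $R\in\mathcal R$ outside its $l\times l$ corner has Hilbert–Schmidt norm at most $1/(2\kappa\lambda)$. Equation (7) controls that part, and the corner contributes at most $4l\|R\|_F$ to the form.

Finally, let $U,V$ be finite $\kappa$-sub-Gaussian vectors that need not be independent. Their cross-covariance $M$ has $\|M\|\le\kappa$. Taking $R=M/(2\kappa^2)$ in (6) and (7) gives
$$I(U;V)\ge\frac{\|M\|_F^2}{4\kappa^2}.\tag{10}$$

**Proof of Lemma 1.** By spin reversal we may assume $B\ge0$.

*Part (i).* Consider the chain on a finite interval with free boundaries. In zero field,
$$\log\langle e^{u\cdot x}\rangle\le\tfrac12\sum_{k,l}|u_k||u_l|G_{k-l}.\tag{11}$$
This is Newman's bound [19]. Griffiths' first inequality allows us to replace each $u_k$ by $|u_k|$. GHS then bounds the logarithm by its quadratic term, and Griffiths' second inequality bounds the finite-volume correlations by $G$. For $T>T_c$ we may therefore take $\kappa=\chi$.

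Now let $b=B/T>0$, and allow arbitrary dimensionless fields $h_k\ge b/2$. By GHS, the mean of $x_k$ in the fields $\lambda h$ is concave in $\lambda\ge0$, and it vanishes at $\lambda=0$. Hence
$$\sum_lh_l\operatorname{Cov}(x_k,x_l)\le\langle x_k\rangle\le1.$$
The covariances are nonnegative, so the covariance matrix has norm at most $2/b$.

Suppose that all fields are at least $b$. Split $u=u'+u''$, where $u'$ contains the entries of modulus at most $b/2$. Tilting by $\lambda u'$, $0\le\lambda\le1$, keeps the fields at least $b/2$. The centred spins $\bar x$ therefore satisfy $\log\langle e^{u'\cdot\bar x}\rangle\le|u'|^2/b$. Also $|u''\cdot\bar x|\le4|u''|^2/b$. We may thus take $\kappa=8/b$.

Both bounds are uniform in the interval, so they pass to $P$.

*Part (iii), assuming $\|\Gamma\|_F<\infty$.* Let $\Gamma^{(n)}$ be the $n\times n$ corner of $\Gamma$. For $\theta\in[0,1]^n$, consider the free chain on $\{1,\dots,n\}$ with dimensionless fields $B/T+(\Gamma^{(n)}\theta)_i$. Its mean lies in $[0,1]^n$ and depends continuously on $\theta$. By Brouwer's theorem, some $\theta^{(n)}$ equals the resulting mean. For $B=0$ we choose $\theta^{(n)}=0$. Call this chain $\nu_n$.

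The Gibbs law of the $2n$ spins around the cut, with free boundaries, is then proportional to
$$\exp\left[(X-\theta^{(n)})^{\mathsf T}\Gamma^{(n)}(Y-\theta^{(n)})\right]\nu_n\otimes\nu_n.\tag{12}$$
By the proof of (i), the centred laws $\nu_n$ are uniformly sub-Gaussian. Pass to a subsequence along which $\nu_n\to\nu_0$ weakly, and let $\theta$ be the mean of $\nu_0$.

Replace $\Gamma^{(n)}$ in (12) by $\Gamma^{(l)}$. By (8), (9) and $|e^z-e^w|\le|z-w|(e^z+e^w)$, the resulting $L^1$ error tends to zero as $l\to\infty$, uniformly in $n\ge l$. For fixed $l$ the exponent involves finitely many spins. Thus the normalized laws (12) converge to $Z^{-1}e^{Q_\Gamma}\nu$. By uniqueness of the Gibbs measure, this limit is $P$.

For the covariance bound, work under $\nu_n$ and put $\xi_i=X_i-\langle X_i\mid X_j,\,j\ne i\rangle$. Local fields are uniformly bounded, so $\langle\xi_iX_i\rangle\ge c$, while $\langle\xi_iX_j\rangle=0$ for $j\ne i$. For $j\ne i$, flipping $X_i$ changes $\xi_j$ by at most $2J_{|i-j|}/T$, which gives $|\langle\xi_i\xi_j\rangle|\le J_{|i-j|}/T$. Hence $\langle(u\cdot\xi)^2\rangle\le K|u|^2$. Cauchy–Schwarz now gives
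$$c|u|^2\le\operatorname{Cov}(u\cdot\xi,u\cdot X)\le K|u|\operatorname{Var}(u\cdot X)^{1/2}.$$
This bound passes to $\nu_0$. Together with (8), it yields
$$c\|R\|_F\le\|Q_R\|_{L^2(\nu)}\le\|Q_R\|_{L^4(\nu)}\le K\|R\|_F.\tag{13}$$

*Part (ii).* If $\|\Gamma\|_F<\infty$, then $\mathbf E\le D(P\|\nu)<\infty$ by (3) and (9).

Conversely, let $\mathbf E<\infty$. By (i) and (10), the matrix $M_{ij}=\operatorname{Cov}_P(X_i,Y_j)$ is Hilbert–Schmidt. Condition on all spins except $X_i$ and $Y_j$. These two spins then have coupling $\Gamma_{ij}$ and bounded fields. Their conditional covariance is $8\sinh(2\Gamma_{ij})/z^2\ge c\,\Gamma_{ij}$, where $z$ is their partition function. Their conditional means are increasing functions of the other spins, and so have nonnegative covariance by FKG. Thus $M_{ij}\ge c\,\Gamma_{ij}\ge0$, and $\Gamma$ is Hilbert–Schmidt. ∎

**Proof of Lemma 2.** Choose a window containing the support of $R$, and let $x,y$ denote past and future words in that window. Running the model measures the memory with a POVM $\{F'_y\}$. The contribution to $\rho$ from pasts ending in $x$ is at most $\rho$. It can therefore be written as $\sqrt\rho\,F_x\sqrt\rho$, where $\{F_x\}$ is a POVM on the support of $\rho$. Restricting to that support, we have
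$$P(x,y)=\operatorname{Tr}\left(\sqrt\rho\,F_x\sqrt\rho\,F'_y\right).$$
This is the only property of the model that we use.

Let $p_u$ be the eigenvalues of $\rho$, and put
$$\delta=2^{-m/4},\qquad\epsilon_m=2^{-m}+\sum_{p_u<\delta}p_u.$$
Then $\sum_m\epsilon_m\le1+4H(\rho)/\log2$. Since $\epsilon_m$ decreases, $m\epsilon_m$ is bounded.

Let $\Pi$ project onto the eigenvalues $p_u\ge\delta$, so that its rank is at most $1/\delta$. Put $S=\Pi\sqrt\rho$, and define the nonnegative array
$$\tilde P(x,y)=\operatorname{Tr}(SF_xSF'_y).$$
We establish three properties of $\tilde P$.

First, $\tilde P$ is close to $P$. We have $\sqrt{P(x,y)}=\|F_x^{1/2}\sqrt\rho\,F_y'^{1/2}\|_F$, and likewise for $\tilde P$ with $S$ in place of $\sqrt\rho$. By the triangle inequality, $\Delta=\sqrt P-\sqrt{\tilde P}$ satisfies
$$\sum_{x,y}\Delta^2\le\|\sqrt\rho-S\|_F^2\le\epsilon_m.\tag{14}$$

Second, $\tilde P$ is dominated by a product law. Since $S^2\le\rho$ and $\Pi\le\rho/\delta$,
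$$\tilde P(x,y)\le\operatorname{Tr}(S^2F_x)\operatorname{Tr}(\Pi F'_y)\le P(x)P(y)/\delta.\tag{15}$$

Third, $\tilde P$ barely responds to $R$. In the eigenbasis of $\rho$, define the vectors
$$w_{uv}=\sum_x(F_x)_{uv}\,\bar x,\qquad w'_{vu}=\sum_y(F'_y)_{vu}\,\bar y.$$
We have $|(F_x)_{uv}|^2\le(F_x)_{uu}(F_x)_{vv}$ and $p_u(F_x)_{uu}\le P(x)$. For a complex unit vector $e$, Cauchy–Schwarz therefore gives
$$|e^\dagger w_{uv}|^2\le\sum_x(F_x)_{uu}|e^\dagger\bar x|^2\le\kappa/p_u.$$
Similarly $|w'_{vu}|^2\le\kappa/p_v$. Consequently
$$\Big|\sum_{x,y}\tilde P\,\bar Q_R\Big|=\Big|\sum_{p_u,p_v\ge\delta}\sqrt{p_up_v}\;w_{uv}^{\mathsf T}R\,w'_{vu}\Big|\le\frac{\kappa\|R\|}{\delta^2}\le\kappa2^{-m/2}.\tag{16}$$

It remains to compare the two arrays. Pointwise,
$$|P-\tilde P|\le2\sqrt P\,|\Delta|+\Delta^2\,\mathbf 1_{\Delta<0}.$$
By (14), the first term contributes at most $2\sqrt{\epsilon_m}\,\|\bar Q_R\|_{L^2(P)}$ to $\sum|P-\tilde P||\bar Q_R|$. Where $\Delta<0$ we have $\Delta^2\le\tilde P$. Hölder's inequality, (14), (15) and (8) then give
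$$\sum_{\Delta<0}\Delta^2|\bar Q_R|\le\epsilon_m^{1-1/m}\delta^{-1/m}\|\bar Q_R\|_{L^m(P_X\otimes P_Y)}\le K\epsilon_m\left(\sqrt m\,\|R\|_F+m2^{-m}\right).$$
Here we used $\epsilon_m^{-1/m}\le2$. Since $m\epsilon_m$ is bounded, the last expression is at most $K\sqrt{\epsilon_m}\|R\|_F+K2^{-m}$. Adding (16) proves the lemma. ∎

**Proof of the Central Result.** Each side of (4) implies $\|\Gamma\|_F<\infty$; for the left side, this follows from (1) and Lemma 1(ii). We may therefore use (3).

Write $\sigma_k=s_k/T$. Split the singular value decomposition as $\Gamma=\Gamma_m+R_m$, where $R_m$ contains the singular values $\sigma_k\le2^{-m}$. Put $\tau_m=\|R_m\|_F$. The right side of (4) is equivalent to
$$\sum_{m\ge1}\tau_m^2<\infty.\tag{17}$$
The rank of $\Gamma_m$ is at most $4^mN$, where $N=\max\{1,\|\Gamma\|_F^2\}$. By (9), each exponential moment of $|Q_\Gamma|$, $|Q_{\Gamma_m}|$ and $|Q_{R_m}|$ under $\nu$ is bounded uniformly in $m$.

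*Sufficiency.* Assume (17). We approximate $\Psi=Z^{-1/2}e^{Q_\Gamma/2}$ in $L^2(\nu)$ by
$$\Psi_m=Z^{-1/2}\left(1+\sum_{n=1}^m\frac{\big(Q_{\Gamma_{\lfloor m/n\rfloor}}\big)^n}{2^n\,n!}\right).$$
The $n$th term has Schmidt rank at most $4^mN^n$. Hence $\Psi_m$ has Schmidt rank at most $(8N)^m$.

For real $z,w$ we have $|z^n-w^n|/n!\le|z-w|\,e^{|z|+|w|}$. Cauchy–Schwarz and (13) therefore give
$$\frac{\|Q_\Gamma^n-Q_{\Gamma_j}^n\|_{L^2(\nu)}}{n!}\le K\tau_j,\qquad\frac{\|Q_\Gamma^n\|_{L^2(\nu)}}{n!}\le K,$$
uniformly in $n$ and $j$. By convexity of the square,
$$\|\Psi-\Psi_m\|^2\le K\sum_{n=1}^m2^{-n}\tau_{\lfloor m/n\rfloor}^2+K4^{-m}.$$
For fixed $n$, each value of $\lfloor m/n\rfloor$ occurs $n$ times. Thus
$$\sum_m\|\Psi-\Psi_m\|^2\le K\sum_nn2^{-n}\sum_j\tau_j^2+K<\infty.$$

Let $p_1\ge p_2\ge\cdots$ be the squared Schmidt coefficients of $\Psi$. The Eckart–Young theorem gives $\sum_{u>(8N)^m}p_u\le\|\Psi-\Psi_m\|^2$. Summing over $m$ shows that $\sum_up_u\log u<\infty$. Comparison with the distribution proportional to $u^{-2}$ gives
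$$H(\Psi)\le\log(\pi^2/6)+2\sum_up_u\log u<\infty.$$

*Necessity.* Assume $C_q<\infty$. We first show that the weak couplings $R_m$ produce a correlation of order $\tau_m^2$, up to a summable error. Abbreviate $Q'=Q_{\Gamma_m}$ and $Q''=Q_{R_m}$. Then
$$Z\langle Q''\rangle_P=\big\langle e^{Q'}(e^{Q''}-1)Q''\big\rangle_\nu+\big\langle e^{Q'}Q''\big\rangle_\nu.\tag{18}$$
We may assume $\tau_m>0$. Since $(e^z-1)z\ge z^2e^{-|z|}$, Cauchy–Schwarz and (13) bound the first term from below by
$$\frac{\langle Q''^2\rangle_\nu^2}{\big\langle Q''^2e^{|Q'|+|Q''|}\big\rangle_\nu}\ge c\,\tau_m^2.\tag{19}$$

For the second term we use a Hubbard–Stratonovich variable. Let $dP'=Z'^{-1}e^{Q'}d\nu$. We have $1\le Z'\le K$, and this density is bounded in $L^2(\nu)$, uniformly in $m$. Using the singular vectors $u_k,v_k$ of $\Gamma_m$, write $Q'=a\cdot b$ with
$$a_k=\sqrt{\sigma_k}\,u_k\cdot(X-\theta),\qquad b_k=\sqrt{\sigma_k}\,v_k\cdot(Y-\theta).$$
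Cauchy–Schwarz gives $\langle a_k^2+b_k^2\rangle_{P'}\le K\sigma_k$.

Draw $(X,Y)$ from $P'$, and put $W=a+b+g$, with $g$ an independent standard Gaussian vector. The conditional law $\pi_W$ of $(X,Y)$ has $\nu$-density proportional to
$$\exp\left(a\cdot b-\tfrac12|W-a-b|^2\right).$$
The cross term cancels, so $\pi_W$ is a product law. Its average relative entropy satisfies
$$\begin{aligned}\langle D(\pi_W\|\nu)\rangle&=D(P'\|\nu)+I(X,Y;W)\\&\le K+\tfrac12\langle|a+b|^2\rangle_{P'}\le K\Big(1+\sum_{\sigma_k>2^{-m}}\sigma_k\Big).\end{aligned}$$
Let $\zeta_W,\zeta'_W$ be the means of $X-\theta$ and $Y-\theta$ under $\pi_W$. Equation (6) with linear test functions gives $|\zeta_W|^2+|\zeta'_W|^2\le2\kappa D(\pi_W\|\nu)$. For finitely supported $R$, it follows that
$$|\langle Q_R\rangle_{P'}|=|\langle\zeta_W^{\mathsf T}R\,\zeta'_W\rangle|\le\kappa\|R\|\,\langle D(\pi_W\|\nu)\rangle.$$
The corners of $R_m$ have operator norm at most $2^{-m}$ and converge to $R_m$ in Hilbert–Schmidt norm, so the bound passes to $R_m$. With (18) and (19), this yields
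$$\langle Q_{R_m}\rangle_P\ge c\,\tau_m^2-K\gamma_m,\qquad\gamma_m=2^{-m}\Big(1+\sum_{\sigma_k>2^{-m}}\sigma_k\Big).\tag{20}$$
Exchanging the sums gives $\sum_m\gamma_m\le1+2\|\Gamma\|_F^2$.

We now apply Lemma 2. Since $dP/d\nu\in L^2(\nu)$, the vectors $\eta=\langle X-\theta\rangle_P$ and $\eta'=\langle Y-\theta\rangle_P$ are square-summable. Changing the centring therefore gives
$$\langle\bar Q_R\rangle_P=\langle Q_R\rangle_P-\eta^{\mathsf T}R\eta',\qquad\|\bar Q_R\|_{L^2(P)}\le K\|\bar Q_R\|_{L^4(\nu)}\le K\|R\|_F.$$
Apply Lemma 2 to the corners of $R_m$, pass to the limit, and use (20). We obtain
$$c\,\tau_m^2\le K\sqrt{\epsilon_m}\,\tau_m+K2^{-m/2}+K\gamma_m.$$
Hence $\tau_m^2\le K(\epsilon_m+2^{-m/2}+\gamma_m)$, which is summable. This is (17). ∎

**Proof of the Corollary.** (a) Let $\mathsf T_L$ be the matrix with ones where $i+j-1\le L$ and zeros elsewhere. Up to a permutation of columns, it is the $L\times L$ triangular matrix of ones. Its singular values are
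$$\left(2\sin\frac{(2k-1)\pi}{4L+2}\right)^{-1}\le\frac{KL}{k},\qquad1\le k\le L.$$
Its Schatten $3/2$-norm is thus at most $KL$. Now $\mathsf J=\sum_L(J_L-J_{L+1})\mathsf T_L$, with nonnegative coefficients, and $\sum_LL(J_L-J_{L+1})=\sum_rJ_r$. Hence $\sum_ks_k^{3/2}<\infty$, which implies the condition in (4).

(b) Here $\sum_rrJ_r^2=\sum_nn^{-2}$, so $\mathbf E<\infty$. Let $\mathsf J'$ be the Hankel matrix of the couplings with $r>2^n$. Then
$$\operatorname{rank}(\mathsf J-\mathsf J')\le2^n,\qquad\|\mathsf J'\|_F^2\ge\frac1{n+1},\qquad\|\mathsf J'\|\le\sum_{r>2^n}J_r\le\frac{K2^{-n/2}}n.$$
Weyl's inequality gives $s_k(\mathsf J)\ge s_{k+2^n}(\mathsf J')$, so
$$\sum_{k>2^n}s_k^2\ge\|\mathsf J'\|_F^2-2^{n+1}\|\mathsf J'\|^2\ge\frac1{n+1}-\frac K{n^2}.$$
Summing over $n$ shows that $\sum_ks_k^2\log k=\infty$. Since $s_k\le\|\mathsf J\|_F/\sqrt k$, the series in (4) diverges. ∎

**Proof of Lemma 3.** Assume that the stated bound is finite. Let $W_k$ and $W'_k$ be the integers nearest to $t_k^{1/4}a_k$ and $t_k^{1/4}b_k$. Then $|W_k|\le2t_k^{1/4}|a_k|$, so
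$$\langle|W_k|\rangle_P\le\langle W_k^2\rangle_P\le4t_k^{1/2}.$$
Compare $|W_k|$ with a geometric distribution, and count its sign separately. This shows that an integer variable with mean modulus $\lambda$ has entropy at most
$$\log(1+\lambda)+\lambda\log(1+1/\lambda)+\min\{1,\lambda\}\log2\le3\sqrt\lambda.$$
Hence $H(W)+H(W')\le12\sum_kt_k^{1/4}$. Almost surely only finitely many of the integers are nonzero. Thus $W$ and $W'$ define countable partitions of the pasts and the futures.

Apply the inequality $H(\sum_wp_w\rho_w)\le H(p)+\sum_wp_wH(\rho_w)$ first to the partition of the past, and then to that of the future. We obtain
$$H(\Psi)\le H(W)+H(W')+\sup_{w,w'}H(\Psi_{ww'}),$$
where $\Psi_{ww'}$ is the normalized restriction of $\Psi$ to one cell.

On that cell put $\tilde a_k=a_k-t_k^{-1/4}w_k$, and define $\tilde b_k$ similarly. Both are bounded in modulus by $t_k^{-1/4}/2$. The form $\tilde Q=\sum_kt_k\tilde a_k\tilde b_k$ differs from $Q$ by a function of $X$ plus a function of $Y$. Therefore
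$$\Psi_{ww'}\propto f(X)\,f'(Y)\,e^{\tilde Q/2}$$
for some unit vectors $f,f'$.

Let $\Lambda=\frac18\sum_kt_k^{1/2}$. Expanding the exponential into product functions shows that this kernel has trace norm at most $e^\Lambda$. Its Hilbert–Schmidt norm is at least $e^{-\Lambda}$, because $|\tilde Q|/2\le\Lambda$. The squared Schmidt coefficients of $\Psi_{ww'}$ thus satisfy
$$H(\Psi_{ww'})\le2\log\sum_u\sqrt{p_u}\le4\Lambda.\qquad∎$$

**The causal states of the Dyson chain.** The conditional law of $Y$ given $X$ determines the fields $\Gamma X$ acting on it. Suppose that two pasts give the same fields, and let $z$ be their difference. We have
$$r^{-\alpha}\propto\int_0^1w^{r-1}\log^{\alpha-1}(1/w)\,dw.$$
So $\Gamma z=0$ says that all moments of the integrable function $\log^{\alpha-1}(1/w)\sum_iz_iw^{i-1}$ vanish. Hence $z=0$, and the causal state is the entire past. Its law has no atoms, since local fields are bounded. Thus $C_\mu=\infty$.

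**Proof of the critical divergence theorem.** Let $B=0$ and $T_c\le T\le2T_c$. All constants now depend only on $\alpha$. We use two published estimates for $T>T_c$.

The couplings $r^{-\alpha}$ are reflection positive, and so obey the infrared bound [20; see also 16]:
$$\sum_rG_re^{ikr}\le\frac{KT}{\sum_{r\ge1}J_r(1-\cos kr)}\le K|k|^{1-\alpha},\qquad0<|k|\le\pi.\tag{21}$$
The Simon–Lieb inequality [21], with Griffiths' inequality, states that for a finite set $A\ni0$ and $z\notin A$,
$$G_z\le\frac1T\sum_{k\in A,\ l\notin A}G_k\,J_{|k-l|}\,G_{z-l}.\tag{22}$$

*Block variances.* Put
$$\chi_L=\sum_{|r|\le L}G_r,\qquad V(L)=\langle(x_1+\dots+x_L)^2\rangle,\qquad v_n=2^{-n\alpha}V(2^n).$$
Since $G_r\ge0$, we have $V(L)\le L\chi_L\le V(2L)$. Equation (21) gives
$$V(L)\le K\int_0^\pi\min\{L^2,k^{-2}\}\,k^{1-\alpha}dk\le KL^\alpha.$$
It follows that
$$\chi_L\le KL^{\alpha-1},\qquad v_n\le K\min\{1,\ \chi\,2^{-n(\alpha-1)}\}.\tag{23}$$

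For a lower bound, take $A=\{-j,\dots,j\}$ in (22) and sum over $z$. This gives $\chi\le2j+1+\varphi_j\chi$, where
$$\varphi_j=\frac1T\sum_{|k|\le j<|l|}G_kJ_{|k-l|}\le K\sum_{|k|\le j}G_k\,(j+1-|k|)^{1-\alpha}.$$
If $1\le j\le L\le\chi/6$, then $\varphi_j\ge1/2$. Summing over $j$ gives $L/2\le KL^{2-\alpha}\chi_L$. Therefore
$$v_n\ge c\qquad\text{whenever }2\le2^n\le\chi/6.\tag{24}$$

As $T\downarrow T_c$, the correlations increase to those of the critical state, and $\chi\to\infty$. So (23) and (24) also hold at $T_c$, with $\chi=\infty$. Equation (11) holds there as well.

*Lower bound.* Let $2\le2^N\le\chi/6$. For $1\le n\le N$, define
$$U_n=2^{-n\alpha/2}\sum_{i\le2^n}X_i,\qquad U'_n=2^{-n\alpha/2}\sum_{j\le2^n}Y_j.$$
For $n\le n'$, equation (23) gives
$$0\le\langle U_nU_{n'}\rangle\le2^{-(n+n')\alpha/2}\,2^n\chi_{2^{n'}}\le K2^{-(n'-n)(1-\alpha/2)}.$$
This matrix has bounded row sums. By (11), both $U$ and $U'$ are therefore $\kappa$-sub-Gaussian, with $\kappa$ independent of $N$ and $T$.

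Let $M$ be their cross-covariance. Expanding the variance of the union of two adjacent blocks gives $M_{nn}=2^{\alpha-1}v_{n+1}-v_n$. By (23) and (24),
$$\operatorname{Tr}M\ge(2^{\alpha-1}-1)\sum_{n=1}^Nv_n-K\ge cN-K.$$
For $N$ larger than a constant, it follows that $\|M\|_F^2\ge(\operatorname{Tr}M)^2/N\ge cN$. Equation (10) then gives
$$\mathbf E\ge I(U;U')\ge cN.$$
Near $T_c$ we take $N=\lfloor\log_2(\chi/6)\rfloor$. At $T_c$ every $N$ is allowed, so $\mathbf E=\infty$.

*Upper bound.* Let $T>T_c$. Since $\sum_rr^{1-2\alpha}<\infty$, equation (3) holds with $\theta=0$. We decompose $\Gamma$ into terms of rank one.

For $L=2^n$, $n\ge0$, the region $L/2<\max(i,j)\le L$ is a disjoint union of at most two rectangles. Write
$$i+j-1=2L(1-y_i-y_j),\qquad y_i=\frac{L-i+1/2}{2L}\ge0.$$
On each rectangle, one of $y_i,y_j$ is at most $1/4$ throughout, and the other is at most $1/2$. Expand
$$(1-y_i-y_j)^{-\alpha}=\sum_{p,q\ge0}c_{pq}\,y_i^py_j^q.$$
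The coefficients are nonnegative, and the series still converges when both bounds are multiplied by $5/4$. Each term is therefore at most $K(4/5)^{p+q}$.

Thus $\Gamma$ is a sum of matrices $uw^{\mathsf T}$, at most two for each triple $(n,p,q)$. The vectors $u,w$ are supported in $\{1,\dots,2^n\}$, and
$$\|u\|_\infty\|w\|_\infty\le K2^{-n\alpha}(4/5)^{p+q}.$$
The sum converges absolutely in Hilbert–Schmidt norm, because $\alpha>1$. Since the correlations are nonnegative, the weight of each term in Lemma 3 is
$$t=\|u\cdot X\|_{L^2(P)}\,\|w\cdot Y\|_{L^2(P)}\le K(4/5)^{p+q}\,v_n.$$
These weights are summable by (23), so the corresponding series converges almost surely to $Q_\Gamma$. Lemma 3 and (23) give
$$C_q\le H(\Psi)\le K\sum_{n\ge0}\min\{1,\ \chi\,2^{-n(\alpha-1)}\}^{1/4}\le K(1+\log\chi).$$
As $\chi\to\infty$ when $T\downarrow T_c$, this completes the proof of (5). ∎
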